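\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Trading samples for restarts: the basin of attraction\\ of FastICA in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
FastICA is the standard algorithm for finding non-Gaussian directions in data. Ricci, Bardone and Goldt showed that its first iteration needs $d^k$ samples to find one such direction in dimension $d$, where $k\ge4$ is the information exponent. In practice the algorithm is iterated on one whitened data set and restarted when it fails. Here we analyse this procedure at every sample size $d\ll n\ll d^{k-1}$, for a class of contrast functions that contains the two usual non-polynomial ones. For a typical data set, the fraction of starting points from which a short run succeeds is $\exp\{-(c+o(1))(d^{k-1}/n)^{1/(k-2)}\}$, and we identify the constant $c$. It follows that $R$ runs of $T$ iterations have a sharp threshold at $n=c^{k-2}d^{k-1}/\log^{k-2}(RT)$. We allow $3\log\log(n/d)\le T\le d^{1/2-\varepsilon}$ and any subexponential $R$, so the threshold is determined all the way down to the linear scale at which recovery first becomes possible. In particular, for $k=4$ and $n\asymp d^2$, where other methods run in polynomial time, FastICA needs $\exp(\Theta(\sqrt d))$ such runs.
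\end{abstract}

\section{Introduction}

Independent component analysis (ICA) searches for the directions along which data are least Gaussian. On natural images it produces filters close to those in the first layer of a convolutional network. This led Ricci, Bardone and Goldt~\cite{RBG} to use it as a model of feature learning. They asked how many samples $n$ the FastICA algorithm~\cite{HO} needs in order to find a single non-Gaussian direction hidden in $d$ dimensions. Their main theorem~\cite[Theorem~2]{RBG} treats the first iteration, for $d^{k-2}\lesssim n\lesssim d^k$, and places its threshold at $d^k$. The information exponent $k$ is typically equal to four.

A user of FastICA does more than take one step. The data are whitened once, the update is repeated on the same samples, and an unsuccessful run is followed by another from a new random point. Auddy and Yuan~\cite{AY} observe that restarting ceases to be practical in high dimensions, and they design a data-dependent initialisation to replace it. The number of restarts that is really needed is the reciprocal of the volume of the basin of attraction of the hidden direction. This volume is the subject of the present paper.

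The closest results concern power iteration for tensor PCA with independent Gaussian noise entries. Its threshold was predicted by Richard and Montanari~\cite{RM} and established, up to a factor $d^{\pm\varepsilon}$, by Huang et al.~\cite{HHYC}. Wu and Zhou~\cite{WZ} reduced the iteration to a scalar polynomial recursion driven by Gaussian noise. They deduced that it still succeeds within a logarithmic window below the predicted threshold, and they bounded its running time there by two exponentials with different constants. We owe the idea of such a recursion to them. Their analysis concerns a single run and does not describe the basin when the signal is polynomially below the threshold.

We obtain the following results.
\begin{itemize}
\item For every $d\ll n\ll d^{k-1}$, we find the exact exponential order of the volume of the basin for a typical data set (Theorem~\ref{thm:basin}).
\item We deduce the sample complexity of FastICA with $R$ runs of $T$ iterations, with matching upper and lower bounds that include the leading constant (Theorem~\ref{thm:threshold}).
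\item The same analysis extends the one-step result of~\cite{RBG} to any fixed number of steps on whitened data (Proposition~\ref{prop:fixed}).
\end{itemize}
The latent variable needs only $2k$ moments. This covers the Laplace prior, which~\cite{RBG} treat numerically.

Two difficulties are absent from the one-step problem. The iterates depend on the samples through a non-polynomial map, and this dependence must be controlled on very rare events, even when $n/d$ grows arbitrarily slowly. In addition, the mean volume of the basin could be dominated by atypical data sets, so a large deviation estimate alone does not tell us whether restarts succeed.

\section{Setup}

\subsection{The data model}

Fix a unit vector $v\in\R^d$ and a real random variable $Y$ with mean zero and variance one, whose law does not depend on $d$. The data set $\mathcal D$ consists of $n$ independent points
\[
x^\mu=Y^\mu v+z^\mu,\qquad z^\mu\sim\mathcal N(0,I_d-vv^\top),
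\]
where the $Y^\mu$ are copies of $Y$ independent of the $z^\mu$. Throughout, $\gamma$ is a standard Gaussian variable or vector. The noisy ICA model of~\cite{RBG} is the case $Y=(\sqrt\beta\,\nu+\gamma)/\sqrt{1+\beta}$, with $\beta>0$ and a Rademacher variable $\nu$. As benchmarks, when $Y$ has non-zero excess kurtosis, the statistical sample complexity is linear in $d$ and the conjectured polynomial-time sample complexity is quadratic; see~\cite{AY,DH} and~\cite[Section~2.3]{RBG}.

\subsection{FastICA with restarts}

As prescribed in~\cite{HO}, the data are first centred and whitened: $\hat x^\mu=\hat\Sigma^{-1/2}(x^\mu-\bar x)$, where $\bar x$ is the sample mean and $\hat\Sigma=\frac1n\sum_\mu(x^\mu-\bar x)(x^\mu-\bar x)^\top$. Given a contrast function $G$, a \emph{run} starts from $w_0\sim\mathrm{Unif}(\mathbb S^{d-1})$ and iterates
\begin{equation}\label{eq:fastica}
\widetilde w_{t+1}=\frac1n\sum_{\mu=1}^n\Big[\hat x^\mu G'(w_t\cdot\hat x^\mu)-G''(w_t\cdot\hat x^\mu)\,w_t\Big],\qquad
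w_{t+1}=\frac{\widetilde w_{t+1}}{|\widetilde w_{t+1}|_2}.
\end{equation}
If $\widetilde w_{t+1}=0$ we put $w_{t+1}=w_t$. All iterations of all runs use the same data.

The \emph{overlap} $\alpha_t$ is the sample correlation between $(w_t\cdot\hat x^\mu)_\mu$ and $(Y^\mu)_\mu$. It equals $w_t\cdot\hat\Sigma^{1/2}v/|\hat\Sigma^{1/2}v|_2$, so it differs from $w_t\cdot v$ by $O_\Prob(\sqrt{d/n})$, uniformly over all iterates.

\section{Theoretical results}

\subsection{The information exponent and the main assumptions}

The population loss is $\mathcal L(\alpha)=\E\,G(\alpha Y+\sqrt{1-\alpha^2}\gamma)$, with $\gamma$ independent of $Y$. Let $\He_j$ be the probabilists' Hermite polynomials, and put $c_j^G=\E[G(\gamma)\He_j(\gamma)]$ and $c_j^Y=\E\,\He_j(Y)$. The \emph{information exponent}~\cite{BGJ,RBG} is the least $k\ge1$ with $c_k^Gc_k^Y\ne0$.

\begin{assumption}\label{ass:1}
The function $G\in C^3(\R)$ is even, $G''$ and $G'''$ are bounded, the information exponent $k$ is finite, and $\E Y^{2k}<\infty$.
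\end{assumption}

Since $G$ is even and $c_2^Y=0$, the exponent $k$ is even and at least four. Our positive results also need the loss to have no other critical point.

\begin{assumption}\label{ass:2}
$\mathcal L'(\alpha)\ne0$ for $0<\alpha\le1$.
\end{assumption}

In the noisy ICA model both assumptions hold, with $k=4$, for $G(s)=-e^{-s^2/2}$ and for $G(s)=\log\cosh(as)/a$. To see this, let $u>0$, $q=\alpha^2\beta/(1+\beta)$ and $D=1+2u(1-q)$. The loss associated with $e^{-us^2}$ is $D^{-1/2}e^{-uq/D}$, whose logarithmic derivative in $q$ is $-2u^2q/D^2$. This settles the first contrast. The second is a positive mixture of the functions $1-e^{-us^2}$, by the product formula for $\cosh$ and the identity $\log(1+x)=\int_0^\infty(1-e^{-ux})e^{-u}\,du/u$.

The model enters our results through a signal strength and a noise level,
\[
\kappa=\frac{c_k^Gc_k^Y}{(k-1)!},\qquad \sigma^2=\E[G'(\gamma)^2]-(\E\,G''(\gamma))^2>0 .
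\]
We combine them into
\[
\Lambda=\Big(\frac{\sigma^2d^{k-1}}{\kappa^2n}\Big)^{1/(k-2)},\qquad \alpha_c=\sqrt{\Lambda/d},
\]
and we define the universal constant
\begin{equation}\label{eq:I}
I_k=\inf\Big\{\frac12\sum_{i=1}^m\big(x_i-x_{i-1}^{k-1}\big)_+^2:\ m\ge1,\ x_0=0,\ x_i\ge0,\ x_m\ge1\Big\}.
\end{equation}
The first step that reaches $1/2$ costs at least $9/128$, and the path $0,1-u,1$ costs less than $1/2$ for small $u>0$. Hence $0<I_k<1/2$. Numerically, $I_4\approx0.424$.

\subsection{Sample complexity of FastICA}

From now on Assumption~\ref{ass:1} is in force, $\varepsilon\in(0,1/4]$ is fixed, and
\begin{equation}\label{eq:regime}
d\to\infty,\qquad n/d\to\infty,\qquad n\le d^{O(1)},\qquad 1\le T\le d^{1/2-\varepsilon}.
\end{equation}
In particular $\alpha_c\to0$. A run \emph{succeeds} at time $T$ if
\begin{equation}\label{eq:success}
1-\alpha_T^2\le C_0\,\frac dn\log\frac nd ,
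\end{equation}
where $C_0$ is a sufficiently large constant depending on $G$ and the law of $Y$.

\subsubsection{Scarce data: the size of the basin}

For a given data set, let $p_T(\mathcal D)$ be the uniform measure of the starting points that succeed at time $T$. Let $\bar p_T(\mathcal D)$ be the measure of those that meet the much weaker condition $\max_{t\le T}|\alpha_t|\ge\alpha_c$.

\begin{theorem}[Volume of the basin]\label{thm:basin}
Suppose that Assumption~\ref{ass:2} holds, that $d\ll n\ll d^{k-1}$, and that $T\ge3\log\log(n/d)$. Then $\log p_T(\mathcal D)$ and $\log\bar p_T(\mathcal D)$ are both equal to
\[
-\big(I_k\Lambda-\log T\big)_++o_\Prob(\Lambda).
\]
\end{theorem}

\subsubsection{Many restarts: a sharp threshold}

\begin{theorem}[Samples versus restarts]\label{thm:threshold}
Perform $R$ independently initialised runs of $T$ iterations on the same data, where $RT\to\infty$, and set
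\[
n_*=\frac{\sigma^2}{\kappa^2}\Big(\frac{I_k}{\log(RT)}\Big)^{k-2}d^{k-1}.
\]
Each of the following holds with probability tending to one.
\begin{enumerate}
\item[(i)] If $n\le(1-\varepsilon)n_*$, then every iterate of every run has $|\alpha_t|<\alpha_c=o(1)$.
\item[(ii)] If $n\ge(1+\varepsilon)n_*$, $T\ge3\log\log(n/d)$ and Assumption~\ref{ass:2} holds, then some run succeeds at time $T$. Moreover, the run with the largest $|\widetilde w_{T+1}|_2$ succeeds at time $T+2$.
\end{enumerate}
\end{theorem}

The last statement selects a successful run without any knowledge of $v$, $k$ or the law of $Y$.

\subsubsection{Abundant data: a fixed number of steps}

\begin{proposition}[Finitely many steps]\label{prop:fixed}
Suppose that Assumption~\ref{ass:2} holds and $n\gg d^{k-1}$. Fix $t\ge1$ and let $\chi_t=\alpha_c^2(\alpha_0/\alpha_c)^{2(k-1)^t}$. Then $\alpha_t^2=\chi_t/(1+\chi_t)+o_\Prob(1)$. In particular, $\alpha_t^2\to1$ in probability if and only if
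\[
n\gg d^{\,k-1+(k-2)/((k-1)^t-1)} .
\]
\end{proposition}

For $t=1$ the exponent is $k$, as in~\cite{RBG}. At $n\asymp d^k$ the first overlap stays random, so in our setting one step gives full recovery only when $n\gg d^k$.

\subsubsection{Heuristic derivation and key elements of the proof}

Suppose for a moment that each step used new data. The update would then be a signal $\kappa\alpha_t^{k-1}v$ plus a noise vector with entries of size $\sigma/\sqrt n$. For $\kappa>0$, the rescaled overlap $x_t=\alpha_t/\alpha_c$ would obey
\[
x_{t+1}\approx x_t^{k-1}+\Lambda^{-1/2}\gamma_{t+1},
\]
which is the recursion found in~\cite{WZ} for tensor PCA. The noiseless map has a stable point at $0$ and unstable points at $\pm1$. The most likely way of crossing an unstable point has probability about $e^{-I_k\Lambda}$, and a run has about $T$ opportunities to do so.

The proof, given in the appendices, has three parts. First, whitened FastICA is a non-linear map followed by the projection onto a random subspace of $\R^n$. We reveal this subspace one query at a time. This is the conditioning technique of Bolthausen~\cite{Bo} and Bayati and Montanari~\cite{BM}, in its rotationally invariant form~\cite{RSF}; see~\cite{LW,WZ} for its use over many iterations. Each iterate splits into a fresh random part and a small part determined by the past.

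Second, we average over the fresh part. Whitening removes the linear term of $G'$, so the averaged non-linearity is flat at the origin. Its effect can then be bounded uniformly over all possible pasts, and errors do not accumulate.

Third, we pass from the mean volume to the typical volume by following two runs at once. For very large $\Lambda$ this only shows that the data sets with a large basin are not too rare. Following an idea of Frieze~\cite{Fr}, we finish with concentration of measure. Almost every data set is close to one with a large basin, and we show that the basin survives the perturbation.

\subsubsection{Discussion}

For $G(s)=-e^{-s^2/2}$ and $k=4$ one has $\sigma^2=3^{-3/2}-1/8$ and $\kappa^2=(c_4^Y)^2/128$, where $c_4^Y$ is the excess kurtosis. When $\log T\ll\Lambda$, the number of runs required is therefore
\[
\exp\Big\{(c+o(1))\sqrt{d^3/n}\Big\},\qquad c\approx1.25/|c_4^Y| .
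\]
This is $\exp(\Theta(\sqrt d))$ at $n\asymp d^2$, and it approaches the cost of exhaustive search as $n$ approaches $d$. At the other end, a single run of $d^{1/4}$ iterations needs only $\Theta(d^3/\log^2d)$ samples. The polynomial advantage of online SGD over FastICA reported in~\cite{RBG} thus disappears once FastICA is iterated.

The strict inequality $I_k<1/2$ shows how success typically comes about. A start with $|\alpha_0|\ge\alpha_c$ has probability $e^{-(1/2+o(1))\Lambda}$. Almost all successful runs therefore begin below the critical overlap and are carried across it by the sampling noise.

\section{Concluding perspectives}

We have determined how FastICA trades samples for restarts, from the linear scale upwards. Three restrictions remain. The number of runs is unlimited, but each has at most $d^{1/2-\varepsilon}$ iterations, and we do not prove a lower bound for longer runs. Sample whitening is used in an essential way. The iteration analysed in~\cite{RBG} acts on inputs that are white only in the population, which leaves a linear noise term that we have not treated. Finally, the model has a single non-Gaussian direction. It would be interesting to know how several directions share the sphere when data are scarce.

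\appendix
\numberwithin{equation}{section}

\section{Definitions and basic properties}

\subsection{Notation}

Constants $C$ depend only on $G$, the law of $Y$ and fixed parameters. Inequalities are asserted for large $d$. Replacing $G$ by $-G$ changes only the signs of the iterates, so we take $\kappa>0$. We set
\[
\tau=\sqrt{d/n},\qquad \ell=\log(n/d),\qquad \bar\alpha=(\ell^2\tau)^{1/(k-1)} .
\]
Then $\kappa\alpha_c^{k-2}=\sigma\tau$ and $\alpha_c\ll\bar\alpha\ll1$.

On $\R^n$ we use the normalised product $\ip{x,x'}=\frac1n\sum_\mu x_\mu x'_\mu$, its norm $\|\cdot\|$, and the average $\ip x=\ip{\mathbf 1,x}$. Scalar functions, products and absolute values act on vectors coordinatewise. The usual Euclidean or Frobenius norm is $|\cdot|_2$, and $P_J$ is the orthogonal projection onto $J$.

\subsection{Gaussian inequalities}

We use three standard facts about a standard Gaussian vector $\gamma$.
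\begin{enumerate}
\item[(G1)] If $H$ is real-valued and locally Lipschitz and $q\ge2$, then $\|H-\E H\|_{L^q}\le C\sqrt q\,\big\||\nabla H|_2\big\|_{L^q}$ (the Maurey--Pisier inequality~\cite{Pi}). By Markov's inequality, $|H-\E H|$ exceeds $e$ times this bound with probability at most $e^{-q}$.
\item[(G2)] If $H:\R^n\to\R^n$ is $\lambda$-Lipschitz, $q\ge1$ and $\dim J\le10q$, then $\|P_J(H(\gamma)-\E H(\gamma))\|\le C\lambda\sqrt{q/n}$ with probability at least $1-e^{-q}$.
\item[(G3)] If $\Prob(\gamma\in\mathcal A)\ge e^{-q}$, then the Euclidean distance from $\gamma$ to $\mathcal A$ exceeds $\sqrt{2q}+u$ with probability at most $e^{-u^2/2}$.
\end{enumerate}
The last two follow from concentration of Lipschitz functions, combined for (G2) with a $1/2$-net of the unit sphere of $J$. For nets, and for the inequalities of Hoeffding and Bernstein, see~\cite{Ve}.

\subsection{FastICA in sample space}

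Let $y\in\R^n$ be the vector $(Y^\mu)$, centred and scaled so that $\ip y=0$ and $\|y\|=1$. Let $Z$ be the $n\times(d-1)$ standard Gaussian matrix whose rows are the $z^\mu$ in an orthonormal basis of $v^\perp$. Let $\Pi$ be the projection onto $\{\mathbf 1,y\}^\perp$. The map $w\mapsto(w\cdot\hat x^\mu)_\mu$ is an isometry from $\R^d$ onto
\[
V=\R y\oplus\mathrm{range}(\Pi Z).
\]
Write $P=P_V$, and let $s_t$ be the image of $w_t$. Then $\alpha_t=\ip{y,s_t}$, and \eqref{eq:fastica} becomes
\[
s_{t+1}=\frac{PF(s_t)}{\|PF(s_t)\|},\qquad F(s)=\phi(s)-\ip{\phi'(s)}s,\qquad \phi(x)=G'(x)-x\,\E G''(\gamma),
\]
because a linear term of $G'$ cancels in $F$. Also $|\widetilde w_{t+1}|_2=\|PF(s_t)\|$. The function $\phi$ is odd, $\phi'$ and $\phi''$ are bounded, $\E\phi'(\gamma)=0$ and $\E\phi(\gamma)^2=\sigma^2$. The map $F$ is $C$-Lipschitz on the unit ball.

Let $X=[\mathbf 1,y,Z]$. By the usual bounds on Gaussian matrices~\cite{Ve}, the event
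\[
\mathcal E_0=\{\|X^\top X/n-I\|_{\rm op}\le C\tau\}
\]
has probability at least $1-e^{-2d}$ given $y$. On it, $\|\Pi Zw-Zw\|\le C\tau|w|_2$ and $\|\Pi Zw\|=(1+O(\tau))|w|_2$ for every $w$. Consequently
\begin{equation}\label{eq:proj}
\|Px-\ip{y,x}y\|\le C|Z^\top x|_2/n+C\tau\|x\|\qquad(x\in\R^n).
\end{equation}

\subsection{The empirical signal}

Define, with the expectation over $\gamma\in\R^n$ only,
\[
f_n(\alpha)=\ip{y,\E\phi(\alpha y+\sqrt{1-\alpha^2}\gamma)}-\alpha\ip{\E\phi'(\alpha y+\sqrt{1-\alpha^2}\gamma)} .
\]
This function is odd and $1/2$-H\"older on $[-1,1]$. By Gaussian integration by parts it is the derivative of $\ip{\E G(\alpha y+\sqrt{1-\alpha^2}\gamma)}$. With probability tending to one,
\begin{equation}\label{eq:y}
\ip{y^{2k}}\le C,\qquad \max_{j\le k}|\ip{\He_j(y)}-c_j^Y|\le\tau,\qquad \sup_{|\alpha|\le1}|f_n(\alpha)-\mathcal L'(\alpha)|=o(1).
\end{equation}
The second bound holds because the first $k$ sample moments of $Y$ have errors $O_\Prob(n^{-1/2})$. The third follows from the uniform law of large numbers, since the summand is continuous in $\alpha$, is bounded by $C(1+y_\mu^2)$, and has derivative $O(1+|y_\mu|)$ in $y_\mu$.

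\emph{From now on we condition on an arbitrary sequence of vectors $y$ satisfying \eqref{eq:y}.} It suffices to prove all our results under this conditioning.

\begin{lemma}\label{lem:taylor}
For $|\alpha|\le1/2$,
\[
f_n(\alpha)=\kappa\alpha^{k-1}+O(|\alpha|^{k+1}+\tau|\alpha|^3),\qquad f_n'(\alpha)=O(\alpha^{k-2}+\tau).
\]
Under Assumption~\ref{ass:2}, $|f_n(\alpha)|\ge|\alpha|^{k-1}/C$ for $\bar\alpha\le|\alpha|\le1$.
\end{lemma}

\begin{proof}
For $x\in\R$, the function $\alpha\mapsto\E G(\alpha x+\sqrt{1-\alpha^2}\gamma)$ is even. Differentiating the Gaussian density shows that its $j$th derivative is $O((1+|x|)^{j+2})$ on $[-1/2,1/2]$. By Mehler's formula, this derivative equals $c_j^G\He_j(x)$ at zero. Average over $x=y_\mu$ and apply Taylor's theorem with a remainder of order $k+2$. The two expansions follow from \eqref{eq:y}, because $k+4\le2k$ and $\ip{\He_2(y)}=0$. As $\tau\ll\bar\alpha^{k-1}$, they give the lower bound up to a small constant value of $|\alpha|$. Beyond that value it follows from the last part of \eqref{eq:y}.
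\end{proof}

\section{Uniform estimates}

\subsection{The averaged update}

For $c\in[0,1]$ define
\[
\Phi_c(x)=\E\phi(x+c\gamma),\qquad M_c(h)=\Phi_c(h)-\ip{\Phi_c'(h)}h .
\]
Thus $M_0=F$. If $0<r\le1$ and $c^2\ge1-r^2$, then $\Phi_c$ is odd and
\begin{equation}\label{eq:flat}
|\Phi_c'(x)|\le C\min(1,x^2+r^2),\qquad |\Phi_c''(x)|\le C\min(1,|x|+r).
\end{equation}
This is immediate for $r\ge1/2$. For $r<1/2$, Gaussian smoothing makes $\Phi_c'''$ bounded, while $\Phi_c''(0)=0$ and $\Phi_c'(0)=\E[\phi'(c\gamma)-\phi'(\gamma)]=O(r^2)$.

\begin{lemma}\label{lem:uniform}
Fix $r\in[\tau^{1/3},1]$. With probability at least $1-e^{-d}$, every $h\in\R^n$ with $\|h\|\le r$ and $\dist(h,V)\le2\tau$ satisfies, for $c=\sqrt{1-\|h\|^2}$,
\[
\|PM_c(h)-f_n(\ip{y,h})y\|\le C\sqrt\ell\,\tau r^2,\qquad \|M_c(h)\|\le Cr^2,\qquad \|y\min(1,|h|)\|\le Cr .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: net points.} Let $(\alpha,w)$ range over a $\tau^4$-net of the ball of radius $r$ in $\R\times\R^{d-1}$, and let $\omega$ range over a $1/2$-net of the unit sphere of $\R^{d-1}$. There are at most $e^{Cd\ell}$ pairs. For each pair put $c_\circ=(1-\alpha^2-|w|_2^2)^{1/2}$, $\Phi=\Phi_{c_\circ}$ and
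\[
h^\circ=\alpha y+Zw,\qquad W=1+|y|+|Zw|/r+|Z\omega|,\qquad Q=\|W\min(1,r^2W^2)\| .
\]
Note that $|h^\circ|\le rW$. As a function of $Z$, the variable $Q$ is $6/\sqrt n$-Lipschitz, and $\E Q\le r^2\E\|W^3\|\le Cr^2$. Take $q=C_1d\ell$ with $C_1$ large. Then (G1) gives $\|Q\|_{L^q}\le C(r^2+\sqrt\ell\tau)\le Cr^2$.

By \eqref{eq:flat}, $\|W\Phi'(h^\circ)\|\le CQ$ and $\|\Phi(h^\circ)\|\le CrQ$. Hence the gradients in $Z$ of $\ip{y,\Phi(h^\circ)}$ and $\ip{Z\omega,\Phi(h^\circ)}$ have norm at most $CrQ/\sqrt n$. The gradient of $\ip{\Phi'(h^\circ)}$ has norm at most $Cr/\sqrt n$. Let $m_1=\E\ip{y,\Phi(h^\circ)}$ and $m_0=\E\ip{\Phi'(h^\circ)}$. Then $m_1-\alpha m_0=f_n(\alpha)$, and integration by parts gives $\E\ip{Z\omega,\Phi(h^\circ)}=(\omega\cdot w)m_0$. By (G1) and a union bound, with probability at least $1-e^{-d}$ the event $\mathcal E_0$ holds and every pair satisfies
\begin{equation}\label{eq:netbounds}
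\begin{gathered}
Q\le Cr^2,\qquad |\ip{\Phi'(h^\circ)}-m_0|\le C\sqrt\ell\tau r,\\
|\ip{y,\Phi(h^\circ)}-m_1|+|\ip{Z\omega,\Phi(h^\circ)}-(\omega\cdot w)m_0|\le C\sqrt\ell\tau r^3 .
\end{gathered}
\end{equation}

\emph{Step 2: general $h$.} Write $Ph=\ip{y,h}y+\Pi Zw_1$. On $\mathcal E_0$ we have $|w_1|_2=\|h-\ip{y,h}y\|+O(\tau)$. Move $w_1$ by $O(\tau)$ to make this an equality, and let $(\alpha,w)$ be a net point nearest to $(\ip{y,h},w_1)$. Then $D=h-h^\circ$ has $\|D\|\le C\tau$. Replacing $c$ by $c_\circ$ and $\ip{y,h}$ by $\alpha$ changes $M_c(h)$ and $f_n$ by $O(\tau^2)$, which is negligible. We make these replacements.

Separating the coordinates with $|D|\le rW$ from the others gives
\[
W\min(1,r^2W^2+D^2)\le2W\min(1,r^2W^2)+|D|/r .
\]
The right side has norm at most $2Q+C\tau/r\le Cr^2$. By Cauchy--Schwarz, $\|y\min(1,|h|)\|^2\le\|y\min(1,h^2)\|\le Cr^2$, which is the third claim. By \eqref{eq:flat}, the mean value theorem and Cauchy--Schwarz,
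\[
\ip{W,|\Phi(h)-\Phi(h^\circ)|}\le C\tau r^2,\qquad |\ip{\Phi'(h)-\Phi'(h^\circ)}|\le C\tau r,\qquad |\ip{\Phi'(h)}|\le Cr^2 .
\]
Also $\|\Phi(h)\|\le CrQ+C\tau$, which gives the second claim. Finally, $\ip{y,h}=\alpha+O(\tau)$ and $\ip{Z\omega,h}=\omega\cdot w+O(\tau)$. Combining these estimates with \eqref{eq:netbounds} yields
\[
\ip{y,M_c(h)}=f_n(\alpha)+O(\sqrt\ell\tau r^2),\qquad \ip{Z\omega,M_c(h)}=O(\sqrt\ell\tau r^2)
\]
for every $\omega$ in the net. The first claim follows from \eqref{eq:proj}.
\end{proof}

\begin{corollary}[End of the search phase]\label{cor:end}
With probability at least $1-e^{-d}$, every unit vector $s\in V$ satisfies
\begin{equation}\label{eq:global}
\|PF(s)-f_n(\ip{y,s})y\|\le C\sqrt\ell\tau .
\end{equation}
On this event, under Assumption~\ref{ass:2}, any run with $|\alpha_t|\ge\bar\alpha$ succeeds at all times from $t+2$ on.
\end{corollary}

\begin{proof}
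Take $r=1$ in Lemma~\ref{lem:uniform}. If $|\alpha_t|\ge\bar\alpha$, Lemma~\ref{lem:taylor} gives $1-\alpha_{t+1}^2\le C\ell\tau^2/\alpha_t^{2k-2}\le C\ell^{-3}$. Applying the first of these inequalities again gives \eqref{eq:success} at every later step.
\end{proof}

\subsection{Stability of the update}

\begin{lemma}\label{lem:stable}
With probability at least $1-e^{-d}$, the event $\mathcal E_0$ holds and all unit vectors $s,s'\in V$ with overlaps $|\alpha|,|\alpha'|\le1/2$ satisfy
\[
\|PF(s)-PF(s')\|\le|f_n(\alpha)-f_n(\alpha')|+C\ell\tau\big(\|s-s'\|+\tau\big).
\]
\end{lemma}

\begin{proof}
For $\vartheta=(\vartheta_0,\vartheta_1,w)\in\R^{d+1}$ with $|\vartheta|_2\le2$, let
\[
H(\vartheta)=X^\top\phi(X\vartheta)/n-\ip{\phi'(X\vartheta)}\vartheta .
\]
Fix $\vartheta,\vartheta'$ and a unit vector $\omega$. Then $\omega\cdot(H(\vartheta)-H(\vartheta'))$ is an average of $n$ independent terms. The $\mu$th term is bounded by
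\[
C|\vartheta-\vartheta'|_2\big[(1+y_\mu^2)(1+|g_\mu|+|g'_\mu|)+|g_\mu g'_\mu|\big]
\]
for two possibly correlated standard Gaussians $g_\mu,g'_\mu$. Split each term in proportion to the two parts of this bound, and apply Hoeffding's inequality to the first parts and Bernstein's to the second. The average is then within $C\sqrt\ell\tau|\vartheta-\vartheta'|_2$ of its mean, except with probability $e^{-C_1d\ell}$, for any prescribed $C_1$. Both $H$ and $\E H$ are $C$-Lipschitz on $\mathcal E_0$. A union bound over $\tau^2$-nets therefore gives, for all $\vartheta,\vartheta'$,
\begin{equation}\label{eq:Hincr}
\big|(H-\E H)(\vartheta)-(H-\E H)(\vartheta')\big|_2\le C\sqrt\ell\tau\big(|\vartheta-\vartheta'|_2+\tau\big).
\end{equation}

By integration by parts, the last $d-1$ coordinates of $\E H$ vanish. Its coordinate along $y$ is a function $\Gamma(\vartheta_0,\vartheta_1,|w|_2^2)$. Where its last argument is at least $1/2$, this function has bounded first and second derivatives. Moreover $\Gamma(0,\alpha,1-\alpha^2)=f_n(\alpha)$. For a unit vector $s=\alpha y+\Pi Zw=X\vartheta$,
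\[
(\vartheta_0,\vartheta_1,|w|_2^2)=(0,\alpha,1-\alpha^2)+\big(-\ip{Zw},\,-\ip{y,Zw},\,|w|_2^2-\|\Pi Zw\|^2\big).
\]
On $\mathcal E_0$ the last vector is $O(\tau)$ and is $C\tau$-Lipschitz in $w$. Hence $\Gamma-f_n(\alpha)$ is a $C\tau$-Lipschitz function of $s$. So is
\[
X^\top F(s)/n-H(\vartheta)=-\ip{\phi'(s)}(X^\top X/n-I)\vartheta .
\]
Now apply \eqref{eq:proj} to $x=F(s)-F(s')$, and use \eqref{eq:Hincr} with $|\vartheta-\vartheta'|_2\le2\|s-s'\|$.
\end{proof}

\section{The search phase}

\subsection{Scales}

We measure overlaps in a unit $a$ that satisfies
\begin{equation}\label{eq:a}
\max(\Lambda,1)\le\Lambda_a:=da^2\le\max(\Lambda,\log d).
\end{equation}
The main case is $a=\alpha_c$. By \eqref{eq:regime}, $a\to0$, $\tau\le Ca^{k-2}$ and $\ell\le C\log(1/a)$. Set
\[
\rho=a^{(1+\varepsilon)/2},\qquad \eta=a^{\varepsilon/2},\qquad L=da^{1+2\varepsilon},\qquad \delta=\sqrt{L/n}=\tau a^{1/2+\varepsilon}.
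\]
Since $\rho\ge a^{5/8}$ and $\bar\alpha\le C\ell a^{2/3}$, comparing powers of $a$ gives
\begin{equation}\label{eq:scales}
T\le L,\qquad \Lambda_a\ll L\ll d,\qquad \tau^{1/3}+\ell\bar\alpha\ll\rho,\qquad \ell\tau\rho^2\ll\delta\ll\tau\rho,\qquad \ell\rho^2\ll\eta a .
\end{equation}
As $\bar\alpha^{k+1}=\tau(\ell\bar\alpha)^2$, Lemma~\ref{lem:taylor} yields
\begin{equation}\label{eq:signal}
f_n(\alpha)=\kappa\alpha^{k-1}+O(\tau\rho^2)\qquad(|\alpha|\le\bar\alpha).
\end{equation}

\subsection{One fresh direction}

\begin{lemma}\label{lem:fresh}
Let $J\ni y$ be a deterministic subspace with $\dim J\le10L$, and let $h\in J$ be deterministic with $\|h\|\le\rho$. Put
\[
c=\sqrt{1-\|h\|^2},\qquad \theta=\frac{\gamma-P_J\gamma}{\|\gamma-P_J\gamma\|},\qquad s=h+c\theta,\qquad M=M_c(h).
\]
With probability at least $1-Ce^{-L}$,
\begin{enumerate}
\item[(a)] $\|P_{J+\R\theta}(F(s)-M)\|\le C\delta$;
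\item[(b)] $\|F(s)\|=\sigma+O(\rho)$;
\item[(c)] $|\ip{y,F(s)-M-\phi(\gamma)}|\le C\delta\big(\rho+\|y\min(1,|h|)\|\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each of the finitely many estimates below fails with probability at most $Ce^{-L}$. Write $\theta=\lambda(\gamma-P_J\gamma)$. By (G1) and (G2), $\|P_J\gamma\|+|\lambda-1|\le C\delta$. Thus $\tilde s=h+c\gamma$ and $D=s-\tilde s$ satisfy $\|D\|\le C\delta$.

(a) Applying (G2) to $\phi(\tilde s)$ and $\phi'(\tilde s)$, and then replacing $\tilde s$ by $s$, we get
\begin{equation}\label{eq:freshmean}
\|P_J(\phi(s)-\Phi_c(h))\|+|\ip{\phi'(s)-\Phi_c'(h)}|\le C\delta .
\end{equation}
Since $P_Js=h$, this gives $\|P_J(F(s)-M)\|\le C\delta$. Along $\theta$ we have $\ip{\theta,M}=O(\delta)$, as $M$ is deterministic with bounded norm, and
\[
\ip{\theta,F(s)}=\ip{\gamma,\phi(\tilde s)}-c\ip{\phi'(\tilde s)}+O(\delta).
\]
The difference on the right has mean zero by integration by parts. Its gradient has norm at most $C(1+\|\gamma\|)/\sqrt n$, so it is $O(\delta)$ by (G1).

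(b) We have $\|s-\gamma\|\le C\rho$ and $\|\phi(\gamma)\|=\sigma+O(\delta)$. Also $\ip{\phi'(s)}=O(\rho)$ by \eqref{eq:flat} and \eqref{eq:freshmean}.

(c) Let $N=\|y\min(1,|h|)\|$. Since $\ip{y,s}=\ip{y,h}=O(\rho)$, the bound \eqref{eq:freshmean} shows that the quantity to be estimated is, up to $O(\rho\delta)$,
\[
\ip{y,\phi(c\gamma)-\phi(\gamma)}+\ip{y,\phi(\tilde s)-\phi(c\gamma)-\Phi_c(h)}+\ip{y,\phi(s)-\phi(\tilde s)} .
\]
The first term is an average of independent symmetric variables bounded by $C\rho^2|y_\mu\gamma_\mu|$, so it is $O(\rho^2\delta)$. The second is centred and $CN/\sqrt n$-Lipschitz, so it is $O(N\delta)$. For the third, write
\[
\phi(s)-\phi(\tilde s)=\phi'(\gamma)D+O\big(\min(1,|h|+\rho^2|\gamma|+|D|)\,|D|\big).
\]
For any $x$ we have $\|y\min(1,|x|)\|^2\le\ip{y^2,|x|}\le C\|x\|$. As $\delta\le\rho^2$, the remainder contributes $O((N+\rho)\delta)$. The main part contributes
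\[
c(\lambda-1)\ip{y,\gamma\phi'(\gamma)}-c\lambda\ip{P_J(y\phi'(\gamma)),P_J\gamma}.
\]
Here $\ip{y,\gamma\phi'(\gamma)}=O(\delta)$, because $\gamma_\mu\phi'(\gamma_\mu)$ is symmetric and sub-Gaussian. It remains to show that $\|P_J(y\phi'(\gamma))\|\le C\rho$. The coordinates with $|y_\mu|>1/\rho$ contribute at most $C\rho\|y^2\|$. The other coordinates form a centred $C/\rho$-Lipschitz function of $\gamma$, whose projection is $O(\delta/\rho)=O(\rho)$ by (G2).
\end{proof}

\subsection{Reduction to a scalar recursion}

Generate the uniform starting point as $s_0=Pu_0/\|Pu_0\|$, where $u_0\sim\mathcal N(0,\sigma^2I_n)$ is independent of $Z$. Put $u_t=F(s_{t-1})$ for $t\ge1$. With the conventions $\alpha_{-1}=0$ and $\sgn0=1$, define
\[
b_t=\frac{|\alpha_t|}{a},\qquad A=\Big(\frac a{\alpha_c}\Big)^{k-2}\ge1,\qquad
\hat\zeta_t=\sgn(\alpha_{t-1})\,\frac{\ip{y,u_t}-\kappa\alpha_{t-1}^{k-1}}{\sigma\tau a}.
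\]
Let $S=\inf\{t\ge0:|\alpha_t|>\bar\alpha\}$. For $t\ge1$, the variable $\hat\zeta_t$ is a function of $Z$ and $s_0$.

\begin{proposition}\label{prop:scalar}
Consider one run, or two independently initialised runs on the same data. On an enlarged probability space there are variables $\zeta_0,\dots,\zeta_T$ for each run with the following properties.
\begin{enumerate}
\item[(i)] $\zeta_0\sim\mathcal N(0,1/\Lambda_a)$, and for $t\ge1$ the variable $\zeta_t$ has the law of $\ip{y,\phi(\gamma)}/(\sigma\tau a)$.
\item[(ii)] There is a filtration, covering the first run and then the second, to which $(\alpha_t,\zeta_t)$ is adapted and in which each $\zeta_t$ is independent of the preceding $\sigma$-field.
\item[(iii)] With probability at least $1-e^{-L/2}$, in each run and for all $0\le t\le\min(S,T)$, we have $|\hat\zeta_t-\zeta_t|\le\eta$ and
\begin{equation}\label{eq:norm}
\|Pu_t-\ip{y,u_t}y\|=\sigma\tau(1+O(\rho)).
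\end{equation}
\end{enumerate}
\end{proposition}

Whenever \eqref{eq:norm} holds, the definitions give
\begin{equation}\label{eq:rec}
\frac{b_t}{\sqrt{1-\alpha_t^2}}=(1+O(\rho))\,\big|Ab_{t-1}^{k-1}+\hat\zeta_t\big| .
\end{equation}

\begin{proof}
\emph{Step 1: revealing $V$.} We maintain a $P$-invariant subspace $K$ such that, given the history, $K$ and $P|_K$ are known and $V\cap K^\perp$ is a uniformly distributed subspace of $K^\perp$. Call the dimensions of the last two spaces $d'$ and $n'$. Initially $K=\mathrm{span}(\mathbf 1,y)$.

For a known vector $u$, let $u^\perp=u-P_Ku$ and $J=K+\R u$. By rotational invariance,
\begin{equation}\label{eq:query}
Pu=PP_Ku+Bu^\perp+\sqrt{B(1-B)}\,\|u^\perp\|\,\theta ,
\end{equation}
where $B=\|Pu^\perp\|^2/\|u^\perp\|^2$ has the law $\mathrm{Beta}(d'/2,(n'-d')/2)$ and $\theta$ is an independent uniform unit vector of $J^\perp$. Once $B$ and $\theta$ are revealed, $K^+=J+\R\theta=K+\mathrm{span}(u^\perp,Pu^\perp)$ is $P$-invariant and $P$ is known on it. The conditional law of $V$ is invariant under the rotations that fix $K^+$ pointwise, so $K^+$ can take the place of $K$.

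By adding an independent radius and an independent Gaussian component in $J$, we write $\theta=(\gamma-P_J\gamma)/\|\gamma-P_J\gamma\|$, where $\gamma$ is a standard Gaussian vector independent of the history and of $B$. If $u^\perp=0$, nothing is revealed and we draw an unused $\gamma$.

Apply this to $u_0,\dots,u_T$, and then to the queries of the second run. The dimension of $K$ stays below $10L$. The overlap $\alpha_t$ is known once $B_t$ is revealed, before $\gamma_t$ is drawn, and we take the histories at these moments as the filtration. Set
\[
\zeta_0=\hat\zeta_0,\qquad \zeta_{t+1}=\sgn(\alpha_t)\,\frac{\ip{y,\phi(\gamma_t)}}{\sigma\tau a}.
\]
Since $\phi$ is odd, (i) and (ii) hold.

\emph{Step 2: induction.} We work on the event of Lemma~\ref{lem:uniform} with $r=\rho$. The variable $\sqrt{B_t}$ is a ratio of norms of Gaussian vectors in dimensions $d'=d-O(L)$ and $n'=n-O(L)$. So, except with probability $Ce^{-L}$, it equals $\tau(1+O(\sqrt{L/d}))=\tau(1+O(\rho))$. We claim that for $t\le\min(S,T)$, with $K$ the subspace known before the query $u_t$,
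\begin{equation}\label{eq:induct}
\|u_t\|=\sigma+O(\rho),\qquad \|P_Ku_t\|\le C\rho,\qquad \|PP_Ku_t-\ip{y,u_t}y\|\le C\delta .
\end{equation}
For $t=0$ this follows from (G1) and (G2). Suppose that it holds at time $t$. Since $\|Pu_t^\perp\|=\sqrt{B_t}\|u_t^\perp\|$ and $\delta\ll\tau\rho$, we obtain \eqref{eq:norm}. By \eqref{eq:query}, $s_t=h_t+c_t\theta_t$, where $c_t=\sqrt{1-\|h_t\|^2}$ and
\[
h_t=\frac{PP_Ku_t+B_tu_t^\perp}{\|Pu_t\|}\in J .
\]
This vector satisfies
\[
\ip{y,h_t}=\alpha_t,\qquad \dist(h_t,V)\le\sqrt{B_t}\le2\tau,\qquad \|h_t-\alpha_ty\|\le C\delta/\tau+2\tau=o(\rho).
\]
If $t<S$, then $|\alpha_t|\le\bar\alpha=o(\rho)$, so $\|h_t\|\le\rho$.

The pair $(J,h_t)$ is known before $\gamma_t$ is drawn. We apply Lemma~\ref{lem:fresh} conditionally on the history alone, and then evaluate its conclusions on the event of Lemma~\ref{lem:uniform}. With $M=M_{c_t}(h_t)$, this gives $\|u_{t+1}\|=\sigma+O(\rho)$ and $\|P_{K^+}u_{t+1}\|\le\|M\|+C\delta\le C\rho$. Because $P$ commutes with $P_{K^+}$, it also gives
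\[
PP_{K^+}u_{t+1}=P_{K^+}PM+O(\delta)=f_n(\alpha_t)y+O(\delta).
\]
Removing the component along $y$ proves \eqref{eq:induct} at time $t+1$. The constants do not grow with $t$, since the past entered only through the bounds $\|h_t\|\le\rho$ and $\dist(h_t,V)\le2\tau$.

Finally, Lemma~\ref{lem:fresh}(c), Lemma~\ref{lem:uniform} and \eqref{eq:signal} give
\[
\ip{y,u_{t+1}}=\kappa\alpha_t^{k-1}+\ip{y,\phi(\gamma_t)}+O(\ell\tau\rho^2).
\]
Hence $|\hat\zeta_{t+1}-\zeta_{t+1}|\le\eta$ by \eqref{eq:scales}. The total failure probability is at most $e^{-d}+CTe^{-L}\le e^{-L/2}$.
\end{proof}

\subsection{Large deviations of the noise}

The variable $\phi(\gamma)/\sigma$ is symmetric and sub-Gaussian, with variance one. Its log-moment generating function $\psi$ therefore satisfies $\psi(x)\le Cx^2$ and $|\psi(x)-x^2/2|\le Cx^4$ on $\R$. For $t\ge1$,
\[
\log\E e^{\Lambda_ax\zeta_t}=\sum_\mu\psi\big(xy_\mu\sqrt{\Lambda_a/n}\big)=\Lambda_a\big(x^2/2+O(x^4\Lambda_a/n)\big),
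\]
and for $t=0$ the same formula holds with no error. Suppose that $\Lambda_a\to\infty$, and fix $m$. By the G\"artner--Ellis theorem~\cite[Theorem~2.3.6]{DZ}, any vector of $m$ distinct $\zeta_t$ satisfies the large deviation principle with speed $\Lambda_a$ and rate $|z|_2^2/2$. Chernoff's bound also gives
\begin{equation}\label{eq:tail}
\Prob(|\zeta_t|>x)\le2e^{-\Lambda_ax^2/C}\qquad(x>0).
\end{equation}

\section{Proofs of the main results}

\subsection{The negative result}

\begin{proposition}\label{prop:upper}
If $\Lambda\to\infty$, then $\E\,\bar p_T\le T\exp\{-(I_k-o(1))\Lambda\}$.
\end{proposition}

\begin{proof}
Take $a=\alpha_c$, so that $A=1$, and work on the event of Proposition~\ref{prop:scalar}(iii). Fix a small $\nu>0$ and let $m=\lceil\nu^{-4}\rceil$. Suppose that the run reaches $\alpha_c$ by time $T$, and let $t$ be the first time with $b_t\ge1-\nu$. Then $t\le\min(S,T)$. Put $x_j=\min(b_j,1)$ and $z_j=(x_j-x_{j-1}^{k-1})_+$. By \eqref{eq:rec},
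\[
z_j\le|\zeta_j|+\eta+C\rho\qquad(0\le j\le t).
\]
The sums below run over the indices $j\ge0$ with $t-m<j\le t$. There are two cases.

Suppose first that $x_i\le\nu$ for some $i$ with $\max(t-m,-1)\le i<t$. This always happens when $t<m$, as $x_{-1}=0$. The path $0,x_i,\dots,x_t,1$ is admissible in \eqref{eq:I}, and its first and last steps together cost at most $k^2\nu^2$. Hence $\frac12\sum z_j^2\ge I_k-k^2\nu^2$.

Otherwise $x_i\in[\nu,1-\nu]$, and so $x_i-x_i^{k-1}\ge\nu^2$, for $t-m\le i<t$. Then $\sum z_j\ge x_t-x_{t-m}+m\nu^2\ge m\nu^2$. By Cauchy--Schwarz, $\frac12\sum z_j^2\ge m\nu^4/2\ge I_k$.

In both cases $\frac12\sum\zeta_j^2\ge I_k-k^2\nu^2-o(1)$. The large deviation upper bound and a union bound over $t$ give
\[
\E\,\bar p_T\le(T+1)e^{-(I_k-k^2\nu^2-o(1))\Lambda}+e^{-L/2}.
\]
Since $L\gg\Lambda$ and $\nu$ is arbitrary, the claim follows.
\end{proof}

\subsection{The positive result}

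\begin{proposition}\label{prop:lower}
Suppose that Assumption~\ref{ass:2} holds, that $T\ge3\log\ell$, and that $a$ satisfies \eqref{eq:a} with $\Lambda_a\to\infty$. For each fixed $\nu\in(0,1/4)$, with probability tending to one,
\[
p_T\ge(1-o(1))\Big[1-\exp\big(-Te^{-(I_k+2\nu)\Lambda_a}\big)\Big].
\]
\end{proposition}

\begin{proof}
Let $b_\star\ge4$ be a large constant, and let $U$ be the first time $t$ at which $b_t\ge b_\star$ or $t=S$.

\emph{Step 1: it suffices to have $U\le T/2$.} The time $U$ is a stopping time. By \eqref{eq:tail}, if $b_\star$ is large enough, the probability that $|\zeta_{U+j}|>jb_\star$ for some $1\le j\le T-U$ is at most $e^{-2\Lambda_a}$. Suppose that this does not happen, that $U\le T/2$, and that the events of Proposition~\ref{prop:scalar} and Corollary~\ref{cor:end} hold. As long as $U+j<S$ and $U+j\le T$, the recursion \eqref{eq:rec} gives
\[
b_{U+j}\ge\tfrac12\big(b_{U+j-1}^3-jb_\star-1\big).
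\]
By induction, $b_{U+j}\ge b_{U+j-1}^2\ge b_\star^{2^j}$. Since $b_t\le1/a\le n/d$, this forces $j\le\log_2\ell$. Thus $S\le T/2+\log_2\ell+1\le T-2$, and the run succeeds at time $T$ by Corollary~\ref{cor:end}. By Markov's inequality, with probability tending to one,
\begin{equation}\label{eq:reduce}
p_T\ge\Prob(U\le T/2\mid Z)-e^{-3\Lambda_a/2}.
\end{equation}
The last term is negligible compared with the claimed bound, because $I_k+2\nu<1$.

\emph{Step 2: a pattern that forces escape.} Take a path in \eqref{eq:I} of cost below $I_k+\nu$, and let $z_i=(x_i-x_{i-1}^{k-1})_+$. The recursion $x\mapsto x^{k-1}+z_i$, started at $0$, ends at or above $1$. Increase the last $z_i$ slightly and append zeros. This produces a fixed vector $z\in[0,\infty)^m$ with $|z|_2^2/2<I_k+\nu$ whose recursion ends above $b_\star+2$. By monotonicity and continuity there is $r_0>0$ such that, for every non-negative sequence $x_0,\dots,x_m$,
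\begin{equation}\label{eq:pattern}
x_i\ge(1-r_0)\big(x_{i-1}^{k-1}+z_i-3r_0\big)\ \text{ for }1\le i\le m
\quad\Longrightarrow\quad x_m\ge b_\star+1 .
\end{equation}

Passing to subsequences, we may assume that either $\eta\Lambda_a\to0$ (Case~1) or $\eta\Lambda_a$ is bounded away from zero (Case~2). Let $N=\lfloor T/(2m)\rfloor$ in Case~1 and $N=1$ in Case~2. As $T\to\infty$, we have $1\le N\le T/(2m)$. For a sequence $\xi$, define
\[
\Delta(\xi)=\min_{0\le j<N}\ \max_{1\le i\le m}|\xi_{jm+i}-z_i|,\qquad \pi(r)=\Prob(\Delta(\zeta)\le r).
\]
The large deviation lower bound and the independence of the blocks give
\begin{equation}\label{eq:pi}
\pi(r_0)\ge1-\exp\big(-Ne^{-(I_k+\nu)\Lambda_a}\big)\ge e^{-\Lambda_a}.
\end{equation}
So $\log\pi$ increases by at most $\Lambda_a$ on $[r_0,3r_0]$. By the pigeonhole principle, this interval contains a subinterval $[r-\eta,r+\eta]$ with
\begin{equation}\label{eq:pigeon}
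\pi(r+\eta)\le e^{C\eta\Lambda_a}\pi(r-\eta).
\end{equation}

\emph{Step 3: the second moment.} Give each run its own auxiliary sequence $(\xi_t)_{t\ge1}$ of independent copies of $\zeta_1$, independent of everything else. Let $\hat\zeta'$ and $\zeta'$ be obtained from $\hat\zeta$ and $\zeta$ by substituting $\xi_t$ at all times $t>S$. The event $\{t>S\}$ is known at time $t-1$. Hence $\zeta'$ has the same law as $\zeta$, and the sequences $\zeta'$ of two runs are independent.

Let $E$ be the event that $\Delta(\hat\zeta')\le r$ and that \eqref{eq:norm} holds, with the constant of Proposition~\ref{prop:scalar}, for $1\le t\le\min(S,T)$. It depends only on $Z$, $s_0$ and $\xi$. By \eqref{eq:rec} and \eqref{eq:pattern},
\begin{equation}\label{eq:escape}
\text{on $E$, either $S\le Nm$ or $b_t\ge b_\star+1$ for some $t\le Nm$.}
\end{equation}
In particular $E$ implies $U\le T/2$. Two runs are independent given $Z$, so Proposition~\ref{prop:scalar} gives
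\[
\Prob(E)\ge\pi(r-\eta)-e^{-L/2},\qquad \E\big[\Prob(E\mid Z)^2\big]\le\pi(r+\eta)^2+e^{-L/2}.
\]
Using \eqref{eq:pi}, \eqref{eq:pigeon} and $L\gg\Lambda_a$, we obtain
\begin{equation}\label{eq:second}
\Prob(E)\ge(1-o(1))\pi(r_0),\qquad \E\big[\Prob(E\mid Z)^2\big]\le(1+o(1))e^{C\eta\Lambda_a}\,\Prob(E)^2 .
\end{equation}
In Case~1, Chebyshev's inequality shows that $\Prob(E\mid Z)/\Prob(E)\to1$ in probability. Since $N\ge Te^{-\nu\Lambda_a}$, the proposition follows in this case from \eqref{eq:reduce} and \eqref{eq:pi}.

\emph{Step 4: transporting the basin.} In Case~2 we have $da^{2+\varepsilon/2}\ge1/C$, so $\Lambda_a$ is at least a positive power of $d$. Hence $a=\alpha_c$ by \eqref{eq:a}, and $\log T=o(\Lambda)$. Let $\mathcal A$ be the set of matrices $Z'$ with $\Prob(E\mid Z=Z')\ge\Prob(E)/2$. By \eqref{eq:second} and the Paley--Zygmund inequality, $\Prob(Z\in\mathcal A)\ge e^{-C\eta\Lambda}/5$.

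We have $\eta^{1/4}\sqrt\Lambda\gg1+\sqrt{\eta\Lambda}$. So by (G3), with probability tending to one, $Z$ satisfies Lemma~\ref{lem:stable} and there is $Z'\in\mathcal A$ with $|Z-Z'|_2\le\eta^{1/4}\sqrt\Lambda$. Fix such a pair. In this step, primes mark the objects built from $Z'$. The singular values of $\Pi Z/\sqrt n$ are $1+o(1)$, and therefore
\[
\|P-P'\|_{\rm op}\le C|Z-Z'|_2/\sqrt n\le C\eta^{1/4}\tau a .
\]
Let $\Omega:V'\to V$ be the isometric factor in the polar decomposition of $P|_{V'}$. It fixes $y$, maps the uniform measure on one unit sphere to that on the other, and moves each unit vector by at most $C\eta^{1/4}\tau a$.

Recall that $N=1$ and $\bar\alpha\gg a$. By \eqref{eq:escape} and \eqref{eq:norm}, a set of starting points $s_0'\in V'$ of measure at least $\Prob(E)/2$ has the following property. The first time $t$ with $b'_t\ge b_\star+1$ is at most $m$, and $\|P'F(s_j')\|\ge\sigma\tau/2$ for $j<t$. For such a point, run FastICA on $V$ from $s_0=\Omega s_0'$, and put $D_j=\|s_j-\Omega s_j'\|$.

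Suppose that $j<t$ and $D_j\le a$. Then $s_j$ and $\Omega s_j'$ both have overlap $O(a)$, and in this range $f_n'=O(\tau)$ by Lemma~\ref{lem:taylor}. Lemma~\ref{lem:stable} gives
\begin{align*}
\|PF(s_j)-\Omega P'F(s_j')\|
&\le\|PF(s_j)-PF(\Omega s_j')\|+\|PF(\Omega s_j')-\Omega P'F(s_j')\|\\
&\le C\ell\tau(D_j+\tau)+C\eta^{1/4}\tau a .
\end{align*}
After normalising, and using $\tau\le Ca^2\le\eta^{1/4}a$, we find $D_{j+1}\le C\ell(D_j+\eta^{1/4}a)$. Since $D_0=0$ and $m$ is fixed, induction gives $D_j\le(C\ell)^j\eta^{1/4}a=o(a)$ for all $j\le t$. Hence $b_t\ge b_\star$, and $U\le m\le T/2$. We conclude that
\[
\Prob(U\le T/2\mid Z)\ge\Prob(E)/2\ge\tfrac15e^{-(I_k+\nu)\Lambda}\ge Te^{-(I_k+2\nu)\Lambda}.
\]
Together with \eqref{eq:reduce}, this completes the proof.
\end{proof}

\subsection{Conclusion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:basin}]
Here $\Lambda\to\infty$, and $p_T\le\bar p_T\le1$. The upper bound follows from Proposition~\ref{prop:upper} and Markov's inequality. For the lower bound, apply Proposition~\ref{prop:lower} with $a=\alpha_c$ and arbitrarily small $\nu$, and use $1-e^{-x}\ge\min(1,x)/2$.
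\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
By definition, $\log(RT)=(n/n_*)^{1/(k-2)}I_k\Lambda$. In case (i) this implies $\Lambda\to\infty$. The probability that some run reaches $\alpha_c$ is at most $R\,\E\bar p_T$, which tends to zero by Proposition~\ref{prop:upper}.

In case (ii), choose $a$ by $\Lambda_a=\max\{\Lambda,\min(\log d,\sqrt{\log(RT)})\}$, and put $x=Te^{-(I_k+2\nu)\Lambda_a}$. If $\nu$ is small enough, then $Rx\to\infty$. Along a subsequence where $x\to\infty$, Proposition~\ref{prop:lower} gives $p_T\to1$ in probability. Along one where $x$ is bounded, it gives $Rp_T\to\infty$ in probability. In both cases $(1-p_T)^R$, the conditional probability that all runs fail, tends to zero.

By \eqref{eq:global} and \eqref{eq:y}, $|\widetilde w_{T+1}|_2=|\mathcal L'(\alpha_T)|+o(1)$ simultaneously for all runs. If some run succeeds, the largest value is at least $|\mathcal L'(1)|-o(1)$. Since $\mathcal L'(0)=0\ne\mathcal L'(1)$, the run that attains it has $|\alpha_T|\ge\bar\alpha$, and Corollary~\ref{cor:end} applies.
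\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Here $\Lambda\to0$. Apply Proposition~\ref{prop:scalar} with $T=t$ and $a=d^{-1/2}$. Then $A\to\infty$, every $\zeta_j$ has variance one, and $b_0=|\zeta_0|+o_\Prob(1)$ with $\zeta_0$ standard Gaussian. The noise in \eqref{eq:rec} is therefore negligible from the first step on. By induction,
\[
\frac{\alpha_j^2}{1-\alpha_j^2}=(1+o_\Prob(1))\chi_j\qquad(j\le\min(S,t)).
\]
This proves the formula on $\{S\ge t\}$. On $\{S<t\}$, up to an event of vanishing probability, we have $\chi_S\ge\bar\alpha^2/2$. Then $\chi_t\ge\chi_{S+1}=\chi_S^{k-1}/\alpha_c^{2k-4}\ge\ell^4/C\to\infty$, while $\alpha_t^2\to1$ by the proof of Corollary~\ref{cor:end}. So the formula holds there too. The criterion for recovery follows from $\chi_t=d^{-1}\Lambda^{1-(k-1)^t}b_0^{2(k-1)^t}$.
\end{proof}

\end{document}
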